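# Two Minimax Rates of Kernel Discrepancy Estimation with Unbounded Kernels: MMD, HSIC, KSD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum mean discrepancy, the Hilbert-Schmidt independence criterion and the kernel Stein discrepancy (MMD, HSIC, KSD) cannot be estimated faster than $n^{-1/2}$. For unbounded kernels this bound was proved at the null, where the discrepancy vanishes, and the available matching upper bounds need second moments. We ask what the rate is under weaker moment conditions, and whether it is the same away from the null. For every kernel and every moment constraint we show that there are two rates, and we give both in closed form, up to constants that do not depend on the kernel. The rate near the null is determined by the diagonal of the kernel. The rate elsewhere depends on its off-diagonal values and can be quadratically faster. The plug-in estimator attains both. Away from the null, root-$n$ estimation requires exactly $4/3$ moments for distance covariance, $2/3$ moments for energy distance, and $\sqrt2$ moments of the feature map for the exponential kernel. These results follow from a formula for the minimax risk of an arbitrary polynomial functional under a moment constraint.

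**Keywords:** maximum mean discrepancy, Hilbert-Schmidt independence criterion, kernel Stein discrepancy, minimax rate, heavy tails, U-statistics

## 1 Introduction

Kernel discrepancies compare distributions through their means in a reproducing kernel Hilbert space (RKHS). The main examples are MMD for two samples (Gretton et al., 2012), HSIC for independence (Gretton et al., 2005; Pfister et al., 2018), and KSD for goodness of fit (Chwialkowski et al., 2016; Liu et al., 2016). Many of the kernels in use are unbounded. These include the usual Stein kernels and the kernels that turn MMD and HSIC into energy distance and distance covariance (Székely et al., 2007; Sejdinovic et al., 2013).

When the feature map has finite variance, the classical U- and V-statistics converge at the rate $n^{-1/2}$, as do robust alternatives (Lerasle et al., 2019). Lower bounds of this order were first proved on Euclidean spaces (Tolstikhin et al., 2016, 2017; Kalinke and Szabó, 2024), and then for KSD on general domains (Cribeiro-Ramallo et al., 2026a). Gogolashvili (2026) identified the spectral factor in front of $n^{-1/2}$ for KSD under second-moment conditions.

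Our starting point is the work of Cribeiro-Ramallo, Kalinke and Szabó (2026b). They prove the $n^{-1/2}$ lower bound for all three discrepancies, for the mean embedding and for the cross-covariance operator. Their kernels may be unbounded, and their model consists of all distributions with an integrable feature map. All five bounds come from one construction, a bounded perturbation of a distribution at which the discrepancy vanishes. Such a perturbation neither changes the weight of the tails nor leaves the vicinity of the null. This raises the question we answer: *with an unbounded kernel, what is the minimax rate under a given moment condition, and does the null determine it elsewhere?*

Consider a constraint $\mathbb E_PV\le L$ with $V\ge1$, and let $\Gamma$ be the suitably centered kernel of the discrepancy. The answer is given by

$$
a_n=\sup_{y}\frac{\sqrt{\Gamma(y,y)}}{V(y)+\sqrt{nV(y)}},\qquad
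b_n=\sup_{x,y}\frac{|\Gamma(x,y)|}{V(x)\big(V(y)+\sqrt{nV(y)}\big)}. \tag{1}
$$

Our **contributions** are as follows.

1. The minimax rate of MMD, HSIC and KSD is $a_n$ around every null distribution and $b_n$ around every other distribution. The mean embedding and the cross-covariance operator have rate $a_n$ everywhere.
2. Away from the null, the rate $n^{-1/2}$ is attainable if and only if (iff) $|\Gamma(x,y)|\le CV(x)\sqrt{V(y)}$. This yields sharp moment thresholds for standard kernels. If the kernel of MMD or KSD is unbounded and only integrability is assumed, no rate is attainable.
3. For a polynomial functional of any degree and any moment constraint, we give the minimax risk up to constants and show that Hoeffding's U-statistic attains it.

Section 2 fixes notation and Section 3 states the results. Appendix A contains the proofs, Appendix B two auxiliary lemmas, and Appendix C the external results that we use.

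## 2 Notations

This section defines $[d]$, $\langle x\rangle$, $\lesssim$, $\asymp$, $\hat P_n$, $W_n$, $\mathcal P_V$, $\mathcal P_V(L)$, $B_V$, $\dot T_P$, $U_n$, $\mathcal P_1(K)$, $\mu_K$, $C_K$, and the three discrepancies.

**General:** Let $[d]=\{1,\dots,d\}$ and $t_+=\max(t,0)$. For a Euclidean vector $x$, let $\langle x\rangle=\max(1,\|x\|)$. Hilbert spaces, including all RKHSs, are real and separable. Functions are measurable, and product spaces carry the product $\sigma$-algebra. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters $k$, $d$, $L$, $r$ introduced below. Constants written as $C$ or $c$, or hidden in $\mathcal O$ and $\Theta$, may also depend on the kernel and the weight.

**Probability:** Let $\mathcal X$ be a measurable space. The empirical measure of $X_{1:n}\sim P^n$ is $\hat P_n$. A *weight* is a function $V:\mathcal X\to[1,\infty)$, and we set $W_n=V+\sqrt{nV}$. Since $1+\sqrt n\le W_n\le(1+\sqrt n)V$,

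$$
W_n(y)\le W_n(x)V(y)\quad\text{for all }x,y. \tag{2}
$$

Let $\mathcal P_V=\{P:\mathbb E_PV<\infty\}$ and $\mathcal P_V(L)=\{P:\mathbb E_PV\le L\}$. The metric $\|P-Q\|_V=\int V\,\mathrm d|P-Q|$ makes $\mathcal P_V$ complete, and $B_V(P,r)$ denotes its closed balls.

**Polynomial functionals:** Let $\psi:\mathcal X^k\to\mathcal H$ be symmetric, with values in a Hilbert space, and satisfy $\|\psi(x_{1:k})\|\le C\prod_iV(x_i)$. For signed measures write $\psi(\sigma_1,\dots,\sigma_k)=\int\psi\,\mathrm d(\otimes_i\sigma_i)$. The functional $T(P)=\psi(P,\dots,P)$ is continuous on $\mathcal P_V$. Its influence function is

$$
\dot T_P(x)=\tfrac{\mathrm d}{\mathrm du}T\big((1-u)P+u\delta_x\big)\big|_{u=0}=k\,\psi(\delta_x-P,P,\dots,P).
$$

The U-statistic $U_n(\psi)$ averages $\psi$ over the $k$-element subsamples. The plug-in estimator (V-statistic) is $T(\hat P_n)$.

**Kernel discrepancies:** For a kernel $K$, let $\mathcal P_1(K)=\{P:\mathbb E_P\sqrt{K(X,X)}<\infty\}$ and $\mu_K(P)=\mathbb E_PK(\cdot,X)$.

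- $\mathrm{MMD}(P,Q)=\|\mu_K(P)-\mu_K(Q)\|$.
- On $\mathcal X=\times_{i=1}^d\mathcal X_i$ with $d\ge2$ and $K=\otimes_iK_i$, let $C_K(P)=\mu_K(P)-\mu_K(\otimes_iP|_i)$, where $P|_i$ are the marginals. Then $\mathrm{HSIC}(P)=\|C_K(P)\|$.
- Given a target $P_0$ and a Bochner integrable $\Psi:\mathcal X\to\mathcal H$ with $\mathbb E_{P_0}\Psi=0$, let $\mathrm{KSD}(P)=\|\mathbb E_P\Psi\|$. In this case $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$ is the Stein kernel.

## 3 Results

We measure the difficulty of estimating a functional $F$ on a class $\mathcal P$ by

$$
\mathcal R_n(F;\mathcal P)=\inf\Big\{\varepsilon>0:\ \sup_{P\in\mathcal P}P^n\big(\|\hat F_n-F(P)\|>\varepsilon\big)\le\tfrac14\ \text{ for some estimator }\hat F_n\Big\}.
$$

Estimators may be randomized. One assumption covers both global and local minimax problems.

**Assumption 1.** There are $P_*$, $r\in(0,1]$ and $L\ge1$ such that $B_V(P_*,r)\subseteq\mathcal P\subseteq\mathcal P_V(L)$.

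The moment class $\mathcal P_V(L)$ satisfies this for each center with $\mathbb E_{P_*}V\le L-r$. Every ball satisfies it too, however small its radius.

### 3.1 Polynomial Functionals

Define

$$
\rho_n(\psi)=\sup_{x_{1:k}}\frac{\|\psi(x_1,\dots,x_k)\|}{W_n(x_1)V(x_2)\cdots V(x_k)}.
$$

**Theorem 2 (Minimax rate of polynomial functionals).** *Let $n\ge k$.*

*(i) There is a constant $C_{k,L}$ such that, for all $P\in\mathcal P_V(L)$ and $t\ge1$,*

$$
\mathbb E\|U_n(\psi)-T(P)\|\le C_{k,L}\,\rho_n(\psi),\qquad
P^n\big(\|T(\hat P_n)-T(P)\|>C_{k,L}\,t^k\rho_n(\psi)\big)\le2/t.
$$

*(ii) Let Assumption 1 hold, and let $T(P_0)=0$ for some $P_0\in\mathcal P_V(L)$. Then $\mathcal R_n(T;\mathcal P)\asymp\rho_n(\psi)$.*

*(iii) Let $\mathcal H=\mathbb R$ and $\rho_n(\psi)=\mathcal O(n^{-1/2})$. For every $P\in\mathcal P_V$, both $\sqrt n(U_n(\psi)-T(P))$ and $\sqrt n(T(\hat P_n)-T(P))$ converge in law to $\mathcal N(0,\mathbb E_P\dot T_P^2)$. The variance is finite and may be zero.*

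The condition $T(P_0)=0$ can always be met by subtracting a constant from $\psi$.

**Remark 3.**

- **Relation to linear functionals.** For $k=1$ and $\mathcal H=\mathbb R$, part (ii) evaluates the Hellinger modulus of Donoho and Liu (1991). It includes the known rate $n^{-(1-1/p)}$ for a mean with $p\in(1,2]$ moments (Devroye et al., 2016). For higher degrees we combine the two-point method with Markov's polynomial inequality and polarization. This turns any risk bound into a pointwise bound on $\psi$.
- **Relation to heavy-tailed U-statistics.** Giné and Zinn (1992) and Joly and Lugosi (2016) give upper bounds in terms of moments of $\psi$, and our truncation argument is of the classical kind. Part (iii) can also be derived from the central limit theorem in Koroljuk and Borovskich (1994, Chapter 4), which requires $2j/(2j-1)$ moments of the $j$-th Hoeffding projection. What is new is the two-sided formula in (ii), which concerns all estimators.

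### 3.2 MMD, HSIC and KSD

Let $D$ be one of the three discrepancies.

**Assumption 4.** The kernel satisfies $\sqrt{K(x,x)}\le CV(x)$, and $V(o)=1$ for some $o\in\mathcal X$. For KSD, $\mathbb E_{P_0}V<\infty$, and $L$ is taken to be at least this value. For HSIC, $V(x)=\max_iV_i(x_i)$ with weights $V_i$ on $\mathcal X_i$.

The first condition ensures that $D$ is defined on $\mathcal P_V$. The second is a normalization, obtained by passing to the equivalent weight $\max(1,V/V(o))$. The last says that for HSIC the moment conditions are placed on the marginals.

Let $x^{[i]}$ be the point with $i$-th coordinate $x_i$ and all other coordinates equal to those of $o$. We use (1) with $\Gamma(x,y)=\langle\Lambda(x),\Lambda(y)\rangle$, where

$$
\Lambda(x)=\begin{cases}
K(\cdot,x)-K(\cdot,o)&\text{for MMD},\\
K(\cdot,x)-\sum_{i=1}^dK(\cdot,x^{[i]})+(d-1)K(\cdot,o)&\text{for HSIC},\\
\Psi(x)&\text{for KSD}.
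\end{cases}
$$

For HSIC with $d=2$, $\Gamma$ is the product of the two kernels, each centered at $o_i$. We exclude the trivial case $\Gamma\equiv0$, in which $D\equiv0$.

For MMD, the parameter is a pair $(P,Q)$, and the class is a product of two classes satisfying Assumption 1, with centers $P_*$ and $Q_*$. We then read $D(P_*)$ as $\mathrm{MMD}(P_*,Q_*)$. The sample sizes are $n\le m$, without loss of generality. For MMD and KSD we put $d=1$.

**Theorem 5 (The two rates).** *Let Assumptions 1 and 4 hold, and let $n\ge2d$.*

*(i) $\mathcal R_n(D^2;\mathcal P)\asymp b_n$.*

*(ii) If $D(P_*)=0$, then $\mathcal R_n(D;\mathcal P)\asymp a_n$.*

*(iii) If $0<\delta\le D\le\Delta$ on $\mathcal P$, then $b_n/\Delta\lesssim\mathcal R_n(D;\mathcal P)\lesssim b_n/\delta$.*

*The plug-in estimator attains all three upper bounds.*

As $D$ is continuous, (iii) gives $\mathcal R_n(D;\mathcal P)\asymp b_n/D(P_*)$ on all small balls around a non-null $P_*$.

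**Corollary 6 (Minimax rate of $\mu_K$ and $C_K$).** *Under the same assumptions and for any center $P_*$, we have $\mathcal R_n(\mu_K;\mathcal P)\asymp a_n$ with the $\Gamma$ of MMD, and $\mathcal R_n(C_K;\mathcal P)\asymp a_n$ with the $\Gamma$ of HSIC.*

Setting $x=y$ in (1) gives the first inequality below, and Cauchy-Schwarz gives the second. The limits follow from $W_n/\sqrt n\downarrow\sqrt V$:

$$
a_n^2\le b_n\le Ca_n,\qquad
\sqrt n\,a_n\uparrow\sup_y\sqrt{\frac{\Gamma(y,y)}{V(y)}},\qquad
\sqrt n\,b_n\uparrow\sup_{x,y}\frac{|\Gamma(x,y)|}{V(x)\sqrt{V(y)}}. \tag{3}
$$

**Remark 7.**

- **Meaning of the formulas.** The moment constraint allows a mass of order $1/V(x)$ at $x$. From $n$ observations, the mass at $y$ can be determined only up to order $1/W_n(y)$. These two masses interact in $D^2$ through $\Gamma(x,y)$, which gives $b_n$. At the null, the undetermined mass enters $D$ linearly, which gives $a_n$.
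- **Comparison with known lower bounds.** By (3), both rates are at least of order $n^{-1/2}$. This recovers the bounds of Cribeiro-Ramallo et al. (2026b) without a topology or a characteristic kernel. Near the null their order is sharp iff $\Gamma(y,y)\le CV(y)$.
- **Norm versus embedding.** Gogolashvili (2026) showed that KSD is easier to estimate than the Stein embedding by a spectral factor, both rates being $n^{-1/2}$. Here, away from the null, the two problems can have different exponents.
- **Scope.** The constants depend on $L$ and $r$. We do not determine the transition between the two rates when the distance to the null shrinks with $n$.

### 3.3 Attainability of the Parametric Rate

In this subsection Assumption 4 is in force, and $m=n$ for MMD. The first result shows that $b_n$ cannot be improved even when the distribution is fixed as $n$ grows, except on a negligible set.

**Theorem 8 (Lower bound at fixed distributions).** *Let $\varepsilon_n>0$ satisfy $\liminf_n\varepsilon_n/b_n=0$, and let $F\in\{D,D^2\}$. For any sequence of estimators, the set of $P$ for which $\hat F_n-F(P)=\mathcal O_P(\varepsilon_n)$ is meagre in $\mathcal P_V$ (in $\mathcal P_V^2$ for MMD).*

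**Corollary 9 (Criterion for the parametric rate).** *Under Assumption 1, the following are equivalent.*

*(a) $|\Gamma(x,y)|\le CV(x)\sqrt{V(y)}$ for some $C$ and all $x,y$.*

*(b) $\mathcal R_n(D^2;\mathcal P)=\mathcal O(n^{-1/2})$.*

*(c) Some estimator of $D^2$ has error $\mathcal O_P(n^{-1/2})$ at every $P\in\mathcal P$.*

*(d) At every $P\in\mathcal P_V$, $\sqrt n(D^2(\hat P_n)-D^2(P))$ has a centered, possibly degenerate, normal limit.*

**Corollary 10 (Moments of the feature map).** *Let $D$ be MMD or KSD with an unbounded kernel, and let $h(x)=\sqrt{K(x,x)}$.*

*(i) $\mathcal R_n(D;\mathcal P_1(K))=\infty$ for all $n\ge2$. Moreover, for any $\varepsilon_n\to0$, no estimator has error $\mathcal O_P(\varepsilon_n)$ throughout $\mathcal P_1(K)$.*

*(ii) Let $V$ be within constant factors of $1+h^p$, where $p\ge1$. Then $a_n=\mathcal O(n^{-1/2})$ iff $p\ge2$. The relation $b_n=\mathcal O(n^{-1/2})$ holds for $p\ge2$ and fails for $p<4/3$.*

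Thus the critical exponent is $2$ for every such kernel at the null, and lies in $[4/3,2]$ away from it. We now compute the rates in standard cases on Euclidean spaces, with $o=0$.

- The energy distance of order $\beta\in(0,2)$ is $\mathrm{MMD}^2$ for $K(x,y)=\|x\|^\beta+\|y\|^\beta-\|x-y\|^\beta$.
- Distance covariance is HSIC for two such kernels with $\beta=1$.
- For the Langevin KSD we take the target density proportional to $\exp(-\|x\|^{q+1}/(q+1))$ with $q\ge1$. The base kernel is the inverse multiquadric $(1+\|x-y\|^2)^{-\beta}$ with $\beta>0$ (Gorham and Mackey, 2017).

**Corollary 11 (Explicit rates).** *In each case below, $a_n=\Theta(n^{-\min(\alpha,1/2)})$ and $b_n=\Theta(n^{-\min(\gamma,1/2)})$.*

| Discrepancy | Weight $V$ | $\alpha$ | $\gamma$ | $b_n=\Theta(n^{-1/2})$ iff |
|---|---|---|---|---|
| MMD, $K=(1+x^\top y)^\ell$ | $\langle x\rangle^s$, $s\ge\ell$ | $1-\frac\ell s$ | $\alpha$ | $s\ge2\ell$ |
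| MMD, $K=e^{x^\top y}$ | $K(x,x)^{s/2}$, $s\ge1$ | $1-\frac1s$ | $1-\frac1{s^2}$ | $s\ge\sqrt2$ |
| Energy distance | $\langle x\rangle^s$, $s\ge\frac\beta2$ | $1-\frac\beta{2s}$ | $\min\{2\alpha,1-\frac{(\beta-1)_+}s\}$ | $s\ge\max\{\frac{2\beta}3,2\beta-2\}$ |
| Langevin KSD | $\langle x\rangle^s$, $s\ge q$ | $1-\frac qs$ | $\min\{2\alpha,1-\frac{q-2\beta}s\}$ | $s\ge\max\{\frac{4q}3,2q-4\beta\}$ |
| Distance covariance | $\max_i\langle x_i\rangle^{s_i}$, $s_i>0$, $\eta:=\frac1{s_1}+\frac1{s_2}\le2$ | $1-\frac\eta2$ | $\min\{2\alpha,1\}$ | $\eta\le\frac32$ |

**Remark 12.**

- **Distance covariance.** With $4/3$ moments on both variables, the minimax rate is $n^{-1/4}$ near independence and $n^{-1/2}$ elsewhere. At every dependent distribution with these moments, the sample distance covariance is asymptotically normal. With fewer moments on both variables, no estimator is root-$n$ consistent at every distribution. For comparison, Edelmann et al. (2020) prove asymptotic normality for the distance covariance of a variable with itself under two moments.
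- **All critical exponents occur.** On the scale $p$ of Corollary 10, the energy kernel has threshold $\max\{4/3,\,4-4/\beta\}$, with a change of regime at $\beta=3/2$. Together with the polynomial kernels, this fills the interval $[4/3,2]$.
- **Integrability alone.** By Corollary 10(i), the $n^{-1/2}$ lower bound for MMD and KSD on $\mathcal P_1(K)$ is never attained when the kernel is unbounded. The infinite risk is a phenomenon of the type found by Bahadur and Savage (1956). Arbitrarily slow rates at a fixed distribution are known for other functionals (Ritov and Bickel, 1990). Our proof of Theorem 8 is a standard category argument, made possible by the validity of Theorem 5 on every ball.

## Appendix A. Proofs

Lemma B.1 drives the lower bounds in Theorems 2 and 5. Theorem 5 builds on Theorem 2, and the remaining statements follow from these two. Corollary 11 uses Lemma B.2.

We use one reformulation throughout. Since $W_n/V=1+\sqrt{n/V}$ decreases in $V$,

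$$
w_n(x_{1:k}):=\min_jW_n(x_j)\prod_{i\ne j}V(x_i)=\Big(1+\sqrt{n/\max_iV(x_i)}\Big)\prod_iV(x_i). \tag{4}
$$

By the symmetry of $\psi$, we have $\rho_n(\psi)=\sup\|\psi\|/w_n$, and in particular $b_n=\sup|\Gamma|/w_n$. The first expression in (4) shows that $w_n$ is nondecreasing in each $V(x_i)$.

### A.1 Proof of Theorem 2

Write $\rho=\rho_n(\psi)$.

**Upper bound for the U-statistic.** Split $\psi=\psi'+\psi''$, where $\psi'=\psi\,\mathbf 1\{\max_iV(x_i)\le n\}$. By (4), $\|\psi''\|\le2\rho\prod_iV(x_i)$, so

$$
\mathbb E\|U_n(\psi'')-\mathbb EU_n(\psi'')\|\le4\rho L^k.
$$

For $j\in[k]$, let $g_j(x_{1:j})=\psi'(\delta_{x_1},\dots,\delta_{x_j},P,\dots,P)$. On $\{V\le n\}$ we have $V\le\sqrt{nV}$ and $W_n\le2\sqrt{nV}$. Hence

$$
\|g_j(x_{1:j})\|\le2\rho L^{k-j}\prod_{i\le j}\sqrt{nV(x_i)},\qquad \mathbb E\|g_j\|^2\le4\rho^2L^{2k}n^j.
$$

Two summands of $U_n(\psi')$ with disjoint index sets are independent. If they share exactly $j\ge1$ indices, the expected inner product of their centered versions is at most $\mathbb E\|g_j\|^2$. The proportion of such pairs is at most $\binom kj(k/n)^j$. Therefore

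$$
\mathbb E\|U_n(\psi')-\mathbb EU_n(\psi')\|^2\le4\rho^2L^{2k}\sum_{j=1}^k\binom kjk^j\le4\rho^2L^{2k}(1+k)^k.
$$

This proves the first bound in (i).

**Upper bound for the plug-in estimator.** Let $\theta_n$ be the proportion of tuples in $[n]^k$ with distinct entries, so that $1-\theta_n\le\binom k2/n$. Then

$$
T(\hat P_n)-T(P)=\theta_n\big(U_n(\psi)-T(P)\big)-(1-\theta_n)T(P)+Z_n, \tag{5}
$$

where $Z_n$ is $n^{-k}$ times the sum of $\psi$ over tuples with a repeated index. Put $\bar V=n^{-1}\sum_jV(X_j)$ and $A_n=n^{-1}\max_jV(X_j)$. We have

$$
\|Z_n\|\overset{(a)}\le\binom k2\rho\,\bar V^{k-2}\,\frac1{n^2}\sum_jW_n(X_j)V(X_j)\overset{(b)}\le\binom k2\rho\,\big(A_n+\sqrt{A_n}\big)\bar V^{k-1}. \tag{6}
$$

In (a) we sum over the two positions that coincide and use symmetry. Step (b) uses $W_n(X_j)/n\le A_n+\sqrt{A_n}$.

As $A_n\le\bar V$ and $\bar V\ge1$, it follows that $\|Z_n\|\le k^2\rho\bar V^k$. Also $\|T(P)\|\le2\sqrt n\,\rho L^k$. Applying Markov's inequality for probabilities to $\bar V$ and to $\|U_n(\psi)-T(P)\|$ completes (i).

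**Lower bound.** The upper bound in (ii) follows from (i). For the converse, let $\varepsilon=\mathcal R_n(T;\mathcal P)$ and $B'=B_V(P_*,r/2)$. For $Q\in B'$,

$$
k\,\|\psi(\delta_{x_1}-P_0,Q,\dots,Q)\|=\|\dot T_Q(x_1)-\mathbb E_{P_0}\dot T_Q\|\overset{(a)}\lesssim\varepsilon\big(W_n(x_1)+\mathbb E_{P_0}W_n\big)\overset{(b)}\lesssim\varepsilon W_n(x_1),
$$

where (a) is Lemma B.1 and (b) follows from (2). Since $B'$ is convex, polarization (Lemma C.2) in the last $k-1$ arguments gives

$$
\|\psi(\delta_{x_1}-P_0,Q_2,\dots,Q_k)\|\lesssim\varepsilon W_n(x_1)\quad\text{for all }Q_2,\dots,Q_k\in B'.
$$

Given $x_i$, set $u_i=r/(4LV(x_i))$ and $Q_i=(1-u_i)P_*+u_i\delta_{x_i}$. Then $\|Q_i-P_*\|_V\le u_i(V(x_i)+L)\le r/2$. Thus $\delta_{x_i}=u_i^{-1}\big(Q_i-(1-u_i)P_*\big)$ is a combination of two elements of $B'$, and the absolute values of its coefficients sum to at most $8LV(x_i)/r$. By multilinearity, for all $x_{1:k}$,

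$$
\|\psi(\delta_{x_1}-P_0,\delta_{x_2},\dots,\delta_{x_k})\|\lesssim\varepsilon\,W_n(x_1)\prod_{i\ge2}V(x_i). \tag{7}
$$

Finally, $T(P_0)=0$ gives the telescoping identity

$$
\psi(x_{1:k})=\sum_{j=1}^k\psi(P_0,\dots,P_0,\delta_{x_j}-P_0,\delta_{x_{j+1}},\dots,\delta_{x_k}).
$$

By symmetry, and by integrating (7) in $j-1$ variables, the $j$-th term has norm $\lesssim\varepsilon W_n(x_j)\prod_{i>j}V(x_i)$. By (2), this is at most $\varepsilon W_n(x_1)\prod_{i\ge2}V(x_i)$. Hence $\rho\lesssim\varepsilon$, which proves (ii).

**Normal limit.** Letting $n\to\infty$ in the hypothesis of (iii) gives $|\psi|\le C\sqrt{V(x_1)}\prod_{i\ge2}V(x_i)$. Fix $P\in\mathcal P_V$. Since $V$ is $P$-integrable, there is a nondecreasing $g\ge1$ with $g(t)\to\infty$ such that $\tilde V=Vg(V)$ is still $P$-integrable. The function $\psi_M=\psi\,\mathbf 1\{\max_iV(x_i)>M\}$ satisfies

$$
|\psi_M|\le C\,g(M)^{-1/2}\sqrt{\tilde V(x_1)}\prod_{i\ge2}\tilde V(x_i).
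$$

Part (i), applied with the weight $\tilde V$, shows that

$$
\sup_{n\ge k}\sqrt n\,\mathbb E|U_n(\psi_M)-\mathbb EU_n(\psi_M)|\to0\quad\text{as }M\to\infty.
$$

The same bound on $\psi_M$ shows that its influence function tends to $0$ in $L^2(P)$. The function $\psi-\psi_M$ is bounded, so Theorem C.4 applies to it. Letting first $n\to\infty$ and then $M\to\infty$ gives the claim for $U_n(\psi)$.

Almost surely, $A_n\to0$ and $\bar V\to\mathbb E_PV$. Hence (6) gives $\sqrt nZ_n\to0$, and (5) transfers the limit to $T(\hat P_n)$. ∎

### A.2 Proof of Theorem 5 and Corollary 6

Part (iii) follows from (i). For the upper bound, any $\hat D\ge0$ satisfies $|\hat D-D|\le|\hat D^2-D^2|/\delta$. For the lower bound, an estimator of $D$ may be clipped to $[0,\Delta]$, and then $|\hat D^2-D^2|\le2\Delta|\hat D-D|$. We prove the other claims for each discrepancy in turn.

**KSD.** The functional $D^2(P)=\int\Gamma\,\mathrm dP^2$ vanishes at $P_0$, and $\rho_n(\Gamma)=b_n$. So Theorem 2 gives (i).

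Let $G(P)=\mathbb E_P\Lambda$. Then $D=\|G\|$ and $\rho_n(\Lambda)=a_n$. The upper bound in (ii) follows from Theorem 2(i) and the reverse triangle inequality. If $G(P_*)=0$, then $\dot G_{P_*}=\Lambda$, and Lemma B.1 gives $a_n\lesssim\mathcal R_n(D;\mathcal P)$.

**MMD.** Again let $G(P)=\mathbb E_P\Lambda$. It differs from $\mu_K$ by a constant and vanishes at $\delta_o$, so Theorem 2 gives Corollary 6 for $\mu_K$.

For the upper bounds, put $f=G(P)-G(Q)$ and $\xi=G(\hat P_n)-G(\hat Q_m)-f$. The plug-in estimator satisfies

$$
|\hat D-D|\le\|\xi\|,\qquad \hat D^2-D^2=2\langle f,\xi\rangle+\|\xi\|^2.
$$

Theorem 2(i) with $k=1$ gives $\mathbb E\|\xi\|\lesssim a_n+a_m\le2a_n$. Moreover,

$$
|\langle f,\Lambda(y)\rangle|=\Big|\int\Gamma(x,y)\,\mathrm d(P-Q)(x)\Big|\le2Lb_nW_n(y),
$$

and likewise with $m$ in place of $n$. The same theorem therefore gives $\mathbb E|\langle f,\xi\rangle|\lesssim b_n$. Since $a_n^2\le b_n$, both upper bounds follow.

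For the lower bounds, fix $Q=Q_*$. The second sample then only randomizes the estimator. The map $P\mapsto\mathrm{MMD}(P,Q_*)$ is a KSD in the sense of Section 2, with target $Q_*$ and feature map $\Lambda_*=\Lambda-G(Q_*)$. Let $a_n^*$ and $b_n^*$ be its rates. As $\Lambda=\Lambda_*-\Lambda_*(o)$ and $o$ minimizes $V$, we have $a_n\le2a_n^*$ and $b_n\le4b_n^*$. The KSD case now gives the result.

**HSIC.** Call a function *additive* if it is a sum of functions of single coordinates. The operator

$$
\Pi f(x)=f(x)-\sum_if(x^{[i]})+(d-1)f(o)
$$

annihilates additive functions. With $\Phi(x)=K(\cdot,x)$, we have $\Lambda=\Pi\Phi$, and $\Phi-\Lambda$ is additive. Hence $\Pi\Lambda=\Lambda$. Direct substitution gives $\Lambda(x^{[i]})=\Lambda(o)=0$.

Additive functions have the same mean under $P$ and $\otimes_iP|_i$. Therefore

$$
C_K(P)=\int\Lambda\,\mathrm dP-\int\Lambda\,\mathrm d(\otimes_iP|_i)=\int\chi\,\mathrm dP^d, \tag{8}
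$$

where, with $\pi$ running over the permutations of $[d]$,

$$
\chi(z^1,\dots,z^d)=\frac1d\sum_j\Lambda(z^j)-\frac1{d!}\sum_\pi\Lambda\big(z_1^{\pi(1)},\dots,z_d^{\pi(d)}\big).
$$

Consequently $D^2(P)=\int\psi\,\mathrm dP^{2d}$, where $\psi$ is the symmetrization of $\langle\chi(z^{1:d}),\chi(z^{d+1:2d})\rangle$. Both functionals vanish at $\delta_o$. We claim that

$$
\frac{a_n}d\le\rho_n(\chi)\le2a_n,\qquad\frac{b_n}{d(2d-1)}\le\rho_n(\psi)\le4b_n. \tag{9}
$$

Every argument $y$ of $\Lambda$ in the definition of $\chi$ has $V(y)\le\max_jV(z^j)$. By (4), this gives $\rho_n(\chi)\le2a_n$.

Next, let $z^j$ and $z^{j'}$ maximize $V$ in the first and second block. The inner product of the two copies of $\chi$ is a combination of values $\Gamma(y,y')$ with total absolute coefficient at most $4$. Each of these values satisfies

$$
|\Gamma(y,y')|\le b_nw_n(y,y')\overset{(a)}\le b_nw_n(z^j,z^{j'})\overset{(b)}\le b_nw_n(z^{1:2d}).
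$$

Here (a) is the monotonicity of $w_n$. Step (b) holds by (4), because one of $z^j,z^{j'}$ maximizes $V$ over both blocks. Thus $\rho_n(\psi)\le4b_n$.

For the lower bounds in (9), note that $\chi(x,o,\dots,o)=\Lambda(x)/d$ and $\chi(o,\dots,o)=0$. A random permutation sends two given arguments to different blocks with probability $d/(2d-1)$. Hence $\psi(x,y,o,\dots,o)=\Gamma(x,y)/(d(2d-1))$, and (9) follows.

Theorem 2 and (9) give (i), Corollary 6 for $C_K$, and the upper bound in (ii).

It remains to prove the lower bound in (ii). Let $C_K(P_*)=0$, and let $f$ be the influence function of $C_K$ at $P_*$. Differentiating (8) shows that $f-\Lambda$ is additive, so $\Lambda=\Pi f$. By Lemma B.1, $\|f(x)\|\lesssim W_n(x)\mathcal R_n(D;\mathcal P)$. Since $V(o)\le V(x^{[i]})\le V(x)$, the same bound holds for $\Pi f$ up to a factor $2d$. Thus $a_n\lesssim\mathcal R_n(D;\mathcal P)$. ∎

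### A.3 Proof of Theorem 8

First let $F=D^2$. The set in question is contained in the union over $M\in\mathbb N$ of

$$
E_M=\big\{P\in\mathcal P_V:\ P^n\big(|\hat F_n-F(P)|>M\varepsilon_n\big)\le\tfrac14\ \text{ for all }n\ge M\big\}.
$$

**Each $E_M$ is closed.** Let $P_j\in E_M$ converge to $P$, and fix $n\ge M$ and $\eta>0$. Since $F$ is continuous, for large $j$ we have

$$
P^n\big(|\hat F_n-F(P)|>M\varepsilon_n+\eta\big)\le P^n\big(|\hat F_n-F(P_j)|>M\varepsilon_n\big)\le\tfrac14+n\|P_j-P\|_V.
$$

Letting $j\to\infty$ and then $\eta\downarrow0$ gives $P\in E_M$.

**Each $E_M$ has empty interior.** If $E_M$ contained a ball $B$, then $\mathcal R_n(F;B)\le M\varepsilon_n$ for all $n\ge M$. Theorem 5(i) applied to $B$ would give $b_n=\mathcal O(\varepsilon_n)$, contrary to the hypothesis.

For MMD the same argument applies to pairs of distributions.

Now let $F=D$. If $\hat F_n-D=\mathcal O_P(\varepsilon_n)$, then $\hat F_n^2-D^2=\mathcal O_P(\varepsilon_n+\varepsilon_n^2)$. Since $b_n\le b_1$, the sequence $\varepsilon_n+\varepsilon_n^2$ also satisfies the hypothesis, and the first case applies. ∎

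### A.4 Proof of Corollary 9

By (3), statement (a) is equivalent to $b_n=\mathcal O(n^{-1/2})$. By Theorem 5(i), this is equivalent to (b).

If (a) holds, Theorem 2(iii) gives (d): directly for KSD, and through (9) for HSIC. For MMD, apply it to the pairs $(X_j,Y_j)$ with the weight $\max(V(x),V(y))$ and

$$
\psi\big((x,y),(x',y')\big)=\langle\Lambda(x)-\Lambda(y),\Lambda(x')-\Lambda(y')\rangle,
$$

for which $\rho_n(\psi)\le4b_n$.

Clearly (d) implies (c). If (a) fails, then $\sqrt n\,b_n\to\infty$ by (3). Theorem 8 then shows that any estimator is root-$n$ consistent only on a meagre set. By Baire's theorem this set contains no ball, so (c) fails. ∎

### A.5 Proof of Corollary 10

For both discrepancies, $|\sqrt{\Gamma(x,x)}-h(x)|\le h(o)$.

(i) Take $V=\max(1,h/\lambda)$ with $\lambda\ge\max(1,h(o))$. For KSD, also require $\lambda\ge\mathbb E_{P_0}h$. Then $\mathcal P_V=\mathcal P_1(K)$. Letting $h(y)\to\infty$ in (1) gives $a_n\ge\lambda$, and hence $b_n\ge\lambda^2$. Theorem 8 and Baire's theorem prove the second claim.

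The class $\mathcal P_V(3)$ satisfies Assumption 1 with $r=1$ and a null center, namely $P_0$ for KSD and $(\delta_o,\delta_o)$ for MMD. By Theorem 5(ii), $\mathcal R_n(D;\mathcal P_1(K))$ is at least an absolute constant times $\lambda$. Let $\lambda\to\infty$.

(ii) The claim on $a_n$ follows from the first limit in (3). For $p\ge2$, use $b_n\le Ca_n$. Conversely, if $b_n=\mathcal O(n^{-1/2})$, the second limit in (3) with $x=y$ gives $\Gamma(x,x)\le C(1+h(x)^p)^{3/2}$. As $h$ is unbounded, this forces $p\ge4/3$. ∎

### A.6 Proof of Corollary 11

We verify the conditions of Lemma B.2. The letter $e$ denotes a unit vector where it is not the base of an exponential.

**Polynomial, energy and Stein kernels.** In each case we find $\sigma$ and $\tau$ such that, for $\langle x\rangle\le\langle y\rangle$ and all large $t$,

$$
|\Gamma(x,y)|\le C\langle x\rangle^{\sigma-\tau}\langle y\rangle^\tau,\qquad\Gamma(te,te)\ge ct^\sigma,\qquad|\Gamma(e,te)|\ge ct^\tau. \tag{10}
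$$

The first bound implies $|\Gamma(x,y)|/V(x)\le C\langle y\rangle^{\max(\tau,\sigma-s)}$. The other two show that this order is attained at $x=y$ or at $x=e$. Lemma B.2 then applies with

$$
\alpha=1-\frac\sigma{2s},\qquad\gamma=\min\Big\{2\alpha,\,1-\frac\tau s\Big\}.
$$

- For the polynomial kernel, $\Gamma=(1+x^\top y)^\ell-1$, and (10) holds with $(\sigma,\tau)=(2\ell,\ell)$.
- For the energy kernel, $\Gamma=K$ and $(\sigma,\tau)=(\beta,(\beta-1)_+)$. If $\beta\le1$, subadditivity gives $|\Gamma|\le2\|x\|^\beta$. If $\beta>1$, the mean value theorem gives $|\Gamma|\le\|x\|^\beta+\beta\|x\|(\|x\|+\|y\|)^{\beta-1}$. Moreover, $\Gamma(te,te)=2t^\beta$ and $\Gamma(e,te)=1+t^\beta-(t-1)^\beta$.
- For KSD, $(\sigma,\tau)=(2q,q-2\beta)$, as we now check.

With base kernel $\kappa$ and score $\zeta(x)=-\|x\|^{q-1}x$, the Langevin Stein kernel is

$$
\Gamma(x,y)=\zeta(x)^\top\zeta(y)\,\kappa+\zeta(x)^\top\nabla_y\kappa+\zeta(y)^\top\nabla_x\kappa+\nabla_x\!\cdot\!\nabla_y\kappa.
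$$

The first and second derivatives of $\kappa$ are bounded by $C\kappa/\langle x-y\rangle$. Hence $|\Gamma|\le C\langle x\rangle^q\langle y\rangle^q\langle x-y\rangle^{-2\beta}$. The inequality $\langle y\rangle\le2\langle x\rangle\langle x-y\rangle$ now gives the first bound in (10). Also $\Gamma(te,te)\ge t^{2q}$. In $\Gamma(e,te)$ the first term dominates, so $\Gamma(e,te)=(1+o(1))\,t^{q-2\beta}$.

**Exponential kernel.** Here $\Gamma(x,y)=\exp(x^\top y)-1$ and $V(x)=\exp(s\|x\|^2/2)$. The diagonal gives $\alpha=1-1/s$. From $\|x\|\|y\|\le s\|x\|^2/2+\|y\|^2/(2s)$ we obtain

$$
|\Gamma(x,y)|\le V(x)V(y)^{1/s^2}.
$$

For $x=y/s$ and $\|y\|\to\infty$, the ratio of the two sides tends to $1$. Thus $\gamma=1-1/s^2$.

**Distance covariance.** Since $K_i(\cdot,0)=0$, we have $\Gamma=K_1\otimes K_2$. Also $0\le K_i(x_i,y_i)\le2\|x_i\|\le2V(x)^{1/s_i}$. For $V(x)\le V(y)$, it follows that

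$$
\Gamma(x,y)\le4V(x)^\eta\le4V(x)V(y)^{(\eta-1)_+}.
$$

If $\|y_i\|=n^{1/s_i}$ for $i=1,2$, then $V(y)=n$ and $\Gamma(y,y)=4n^\eta$. This gives $\alpha=1-\eta/2$ and $\gamma=\min(2-\eta,1)$. The reverse inequality for $\gamma$ is needed only when $\eta>3/2$, and then it holds at $x=y$.

In every row, the last column restates $\gamma\ge1/2$. ∎

## Appendix B. Auxiliary Results

Lemma B.1 bounds influence functions by the minimax risk. Lemma B.2 evaluates the suprema in (1).

**Lemma B.1 (The risk controls the influence function).** *Let Assumption 1 hold, let $T$ be a polynomial functional of degree $k$, and let $Q\in B_V(P_*,r/2)$. Suppose that either $F=T$, or $F=\|T\|$ and $T(Q)=0$. Then, for all $x$,*

$$
\|\dot T_Q(x)\|\le\frac{48k^2L}r\,W_n(x)\,\mathcal R_n(F;\mathcal P).
$$

*Proof.* Fix $\varepsilon>\mathcal R_n(F;\mathcal P)$. Choose an estimator whose error exceeds $\varepsilon$ with probability at most $1/4$ throughout $\mathcal P$. Let

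$$
Q_u=(1-u)Q+u\delta_x,\qquad0\le u\le u_0:=\frac r{4LV(x)}.
$$

Since $\|Q_u-Q\|_V\le u(V(x)+L)\le r/2$, every $Q_u$ belongs to $\mathcal P$. Write $u=\sin^2\theta$, so that $0\le\theta\le\frac\pi2\sqrt{u_0}\le V(x)^{-1/2}$.

A draw from $Q_u$ is obtained from a Bernoulli$(u)$ variable by a randomization that does not depend on $u$. Two such Bernoulli laws have Hellinger affinity $\cos(\theta-\theta')$. Data processing and Lemma C.3 therefore give

$$
\mathrm{TV}(Q_u^n,Q_{u'}^n)\le\sqrt{1-\cos^{2n}(\theta-\theta')}\le\sqrt n\,|\theta-\theta'|.
$$

Suppose that $|\theta-\theta'|\le1/(3\sqrt n)$. Under $Q_u^n$, the estimator is within $\varepsilon$ of $F(Q_u)$ with probability at least $3/4$. It is within $\varepsilon$ of $F(Q_{u'})$ with probability at least $3/4-1/3$. These two events intersect, so $\|F(Q_u)-F(Q_{u'})\|\le2\varepsilon$.

Every admissible $\theta$ is reached from $0$ in at most $N=\lceil3\sqrt{n/V(x)}\rceil$ such steps. In both cases of the lemma, we conclude that

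$$
\|T(Q_u)-T(Q)\|=\|F(Q_u)-F(Q)\|\le2N\varepsilon\quad\text{for }u\in[0,u_0].
$$

For a unit vector $f$, the map $u\mapsto\langle f,T(Q_u)-T(Q)\rangle$ is a polynomial of degree at most $k$. Its derivative at $0$ is $\langle f,\dot T_Q(x)\rangle$. Theorem C.1 yields

$$
\|\dot T_Q(x)\|\le\frac{4k^2N\varepsilon}{u_0}=\frac{16k^2L}r\,NV(x)\,\varepsilon.
$$

Use $NV(x)\le3W_n(x)$, and let $\varepsilon\downarrow\mathcal R_n(F;\mathcal P)$. ∎

**Lemma B.2 (Evaluation of the rates).** *Let $\Gamma\not\equiv0$ and $\alpha,\gamma\ge0$.*

*(i) Suppose that $|\Gamma(x,y)|\le CV(x)V(y)^{1-\gamma}$ whenever $V(x)\le V(y)$. If $\gamma<1/2$, suppose also that for every large $n$ the reverse inequality holds, with a fixed constant $c>0$, at some pair with $V(y)=n$. Then $b_n=\Theta(n^{-\min(\gamma,1/2)})$.*

*(ii) Suppose that $\sqrt{\Gamma(y,y)}\le CV(y)^{1-\alpha}$, with the analogous reverse inequality if $\alpha<1/2$. Then $a_n=\Theta(n^{-\min(\alpha,1/2)})$.*

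*Proof.* By (4), the supremum defining $b_n$ may be restricted to $V(x)\le V(y)$. The ratio $v^{1-\gamma}/(v+\sqrt{nv})$ is at most $n^{-\gamma}$ for $v\ge n$, and at most $v^{1/2-\gamma}n^{-1/2}$ for $1\le v\le n$. This gives the upper bound.

If $\gamma<1/2$, the assumed pair gives $b_n\ge cn^{-\gamma}/2$. Otherwise, (3) gives $b_n\ge b_1n^{-1/2}$. The proof of (ii) is the same. ∎

## Appendix C. External Results

We use the following classical facts.

**Theorem C.1 (A. A. Markov's inequality; Borwein and Erdélyi, 1995, Section 5.1).** *A real polynomial $p$ of degree at most $k$ satisfies $\max_{[0,u_0]}|p'|\le(2k^2/u_0)\max_{[0,u_0]}|p|$.*

**Lemma C.2 (Polarization).** *Let $A$ be a symmetric $j$-linear map, and let $\bar v_I=|I|^{-1}\sum_{i\in I}v_i$. Then*

$$
A(v_1,\dots,v_j)=\frac1{j!}\sum_{\emptyset\ne I\subseteq[j]}(-1)^{j-|I|}\,|I|^j\,A(\bar v_I,\dots,\bar v_I).
$$

**Lemma C.3 (Le Cam's inequality; Tsybakov, 2009, Section 2.4).** *If $P$ and $Q$ have Hellinger affinity $A=\int\sqrt{\mathrm dP\,\mathrm dQ}$, then $\mathrm{TV}(P^n,Q^n):=\sup_E|P^n(E)-Q^n(E)|\le\sqrt{1-A^{2n}}$.*

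**Theorem C.4 (Hoeffding, 1948).** *If $\psi$ is real, symmetric and square integrable under $P^k$, then $\sqrt n(U_n(\psi)-T(P))$ converges in law to $\mathcal N(0,\mathbb E_P\dot T_P^2)$.*
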